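# Tight Bounds on the Number of Exchange Conditions for M♮-concave Functions

Claude

*Autonomous unpublished manuscript*

**Abstract** Murota and Shioura simplified the exchange axiom for M♮-concave functions. We ask how many conditions any such characterization must contain when the effective domain is finite and given. On every finite M♮-convex set $S\subseteq\mathbb Z^n$, an explicit list of $O(n^2|S|)$ local exchange inequalities suffices. On the boxes $\{0,\dots,M\}^n$ with $M\ge1$ and $n\ge3$, this order is optimal even among arbitrary constraints of bounded arity. For real-valued set functions we determine the trade-off with the arity: if $6\le k\le n^\gamma$ with $\gamma$ fixed, the least number of constraints that read at most $k$ values each is $\Theta\big(n^22^n/(k\min\{\sqrt k,n\})\big)$. Moreover, the usual second-difference test for gross substitutes need only be imposed at $O(2^n/n)$ suitably chosen sets, and this order is optimal.

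**Keywords** discrete convex analysis · exchange property · gross substitutes · valuated matroid · lower bound

**Mathematics Subject Classification** 90C27 · 52B40 · 05B35

## 1 Introduction and Results

M♮-concavity is a central notion of discrete convex analysis [9]. It covers valuated matroids [3] and, for set functions, coincides with the gross substitutes property [4]. Murota and Shioura [11] showed that parts of its defining axiom are redundant; see [10] for a survey of such results. This paper determines how far the removal of conditions can go.

Let $N=\{1,\dots,n\}$ and $V=N\cup\{0\}$. Write $\chi_i$ for the $i$-th unit vector and put $\chi_0=\mathbf 0$. A function $f:\mathbb Z^n\to\mathbb R\cup\{-\infty\}$ with nonempty domain $\operatorname{dom}f=\{x\mid f(x)>-\infty\}$ is *M♮-concave* if
$$f(x)+f(y)\le\max\{f(x-\chi_i+\chi_j)+f(y+\chi_i-\chi_j)\mid j=0\text{ or }x(j)<y(j)\}$$
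whenever $x(i)>y(i)$. A set is *M♮-convex* if its indicator function, equal to $0$ on the set and $-\infty$ elsewhere, is M♮-concave.

Let $z\in\mathbb Z^n$ and let $Q=\{a,b,c,d\}$ be a multiset of *labels* from $V$. The *three-term condition* $T(z;Q)$ requires that none of the sums
$$\begin{gathered}f(z+\chi_a+\chi_b)+f(z+\chi_c+\chi_d),\\ f(z+\chi_a+\chi_c)+f(z+\chi_b+\chi_d),\\ f(z+\chi_a+\chi_d)+f(z+\chi_b+\chi_c)\end{gathered}$$
exceed the maximum of the other two. When $\{a,b\}\cap\{c,d\}=\emptyset$, we call the requirement on the first sum a *local inequality*. Otherwise that requirement is trivial, because the first sum coincides with another one. Thus $T(z;Q)$ consists of three local inequalities if its labels are distinct, and of at most one if they are not.

The local inequalities with two, one and no zero labels are the conditions (L1), (L2) and (L3) of [11]. We use the following result throughout.

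**Local exchange theorem** ([11, Th. 4.2]) *A function $f$ is M♮-concave if and only if $\operatorname{dom}f$ is M♮-convex and $f$ satisfies all local inequalities.*

This gives $O(n^4)$ inequalities per point of the domain. On an integral polymatroid, (L3) can be dropped [11, Th. 4.4 (ii)], which leaves $O(n^3)$ per point. For set functions, the resulting $\Theta(n^32^n)$ inequalities go back to Reijnierse, van Gellekom and Potters [12].

To discuss all possible characterizations, fix a finite M♮-convex set $S$. A *constraint of arity $k$* has the form $f|_U\in C$, where $U\subseteq S$, $|U|=k$, and $C\subseteq\mathbb R^U$ is arbitrary. An *axiom system for $S$* is a list of constraints such that a function with domain $S$ satisfies the list exactly when it is M♮-concave. The list may depend on $S$ but not on the function.

An *exchange inequality* is a constraint of the form
$$f(x)+f(y)\le\max_{x'\in O}\{f(x')+f(x+y-x')\}\tag{1.1}$$
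with a finite set $O\subseteq\mathbb Z^n$. Every instance of the exchange axioms in [11], local or not, has this form. Let $\tau(S)$ be the least size of an axiom system made of exchange inequalities.

Two points are *adjacent* if they differ by $\chi_i-\chi_j$ for distinct $i,j\in V$. Let $E(S)$ be the set of adjacent pairs in $S$, called *edges*. An *octahedron* is the set of six points of a three-term condition with distinct labels. Let $E^\circ(S)$ be the set of edges that lie in an octahedron contained in $S$. A *truncated box* is a nonempty set
$$\{x\in\mathbb Z^n\mid \underline x\le x\le\overline x,\ r\le x(N)\le r'\}$$
with finite bounds, where $x(N)=\sum_{i\in N} x(i)$.

Our first result gives the lower bounds.

**Theorem 1.1** *Let $S$ be a truncated box.*

(i) $\tau(S)\ge|E^\circ(S)|/4$.

(ii) *The arities $k_1,\dots,k_m$ of any axiom system for $S$ satisfy $\sum_i k_i^{3/2}\ge|E^\circ(S)|/2$.*

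Conversely, a bounded number of inequalities per edge and point suffices on every finite domain.

**Theorem 1.2** (i) *Every finite M♮-convex set $S$ has an axiom system of at most $3|E(S)|+2|S|=O(n^2|S|)$ local inequalities. For a truncated box, the term $2|S|$ can be omitted.*

(ii) *If $\operatorname{dom}f$ is an integral polymatroid, then $f$ is M♮-concave if and only if it satisfies $T(z;0,b,c,d)$ for all $b\le c\le d$ in $V$ and all $z\in\mathbb Z^n_+$ with $z(e)=0$ for every $e>d$.*

**Corollary 1.3** (i) *For $n\ge3$ and $M\ge1$ we have $\tau(\{0,\dots,M\}^n)=\Theta(n^2(M+1)^n)$, with absolute constants. For $M=1$,*
$$n(n-1)2^{n-5}\le\tau(\{0,1\}^n)\le(3n^2-11n+16)2^{n-3}-2 .$$

(ii) *Let $2\le r\le n-2$ and $S=\{x\in\{0,1\}^n\mid x(N)=r\}$. Then*
$$\tfrac18\,r(n-r)\tbinom nr\le\tau(S)\le\tfrac32\,r(n-r)\tbinom nr .$$

Part (ii) concerns valuations of the uniform matroid, which are usually described by all $\Theta\big(r^2(n-r)^2\binom nr\big)$ three-term tropical Plücker relations.

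For real-valued set functions, the exponent $3/2$ in Theorem 1.1 is the correct one. Let $\sigma_k(n)$ be the least size of an axiom system for $\{0,1\}^n$ with all arities at most $k$.

**Theorem 1.4** *Fix $\gamma\ge2$. For $n\ge4$ and $6\le k\le n^\gamma$,*
$$\sigma_k(n)=\Theta\!\left(\frac{n^2\,2^n}{k\,\min\{\sqrt k,\,n\}}\right),$$
*where the constants depend only on $\gamma$.*

The case of $k$ near $n^2$ has a concrete form. Identify sets with their characteristic vectors, and write $X+i=X\cup\{i\}$ and $X-i=X\setminus\{i\}$. For $f:2^N\to\mathbb R$ and distinct $i,j\notin W$, put
$$\delta_W(i,j)=f(W+i)+f(W+j)-f(W)-f(W+i+j).$$
We say that $f$ *passes the test at $W$* if, for all distinct indices outside $W$,
$$\delta_W(i,j)\ge0,\qquad \delta_W(i,j)\ge\min\{\delta_W(i,l),\delta_W(j,l)\}.\tag{1.2}$$
These are (L1) and (L2) at $W$; see [5] for their connection with tree metrics. The characterization of [12] imposes the test at every $W$. Call $\mathcal W\subseteq2^N$ *sufficient* if every $f:2^N\to\mathbb R$ that passes the test at all members of $\mathcal W$ is M♮-concave.

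**Theorem 1.5** *For $n\ge4$, the least size of a sufficient family is $\Theta(2^n/n)$.*

Submodularity admits no such saving, since each of its $\binom n2 2^{n-2}$ local inequalities defines a facet of the submodular cone [7].

## 2 Proof of Theorem 1.1

We attach to each edge in $E^\circ(S)$ a function that is not M♮-concave, and then bound how many of these functions one constraint can exclude.

### 2.1 Perturbations of a Quadratic Function

For $x\in\mathbb Z^n$ let $\hat x=(-x(N),x)\in\mathbb Z^V$. Adding $\chi_i-\chi_j$ to $x$ raises $\hat x(i)$ by one and lowers $\hat x(j)$ by one, for distinct $i,j\in V$.

The truncated box $S$ is defined by bounds on the coordinates of $\hat x$. Hence it contains every point whose lift lies coordinatewise between the lifts of two points of $S$. Since all lifts have coordinate sum zero, this shows that $S$ is M♮-convex. It also shows:

(B) If the two points on the left of a local inequality lie in $S$, so do all points on its right.

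A *clique* is a set of the form
$$K^+(p)=\{p+\chi_i\mid i\in V\}\quad\text{or}\quad K^-(q)=\{q-\chi_i\mid i\in V\}.$$
An adjacent pair $\{p+\chi_b,p+\chi_c\}$ lies in exactly two cliques, namely $K^+(p)$ and $K^-(p+\chi_b+\chi_c)$.

Let $g(x)=-3\sum_{i\in V}\hat x(i)^2$. For $F\subseteq\mathbb Z^n$, let $g_F$ be the function with domain $S$ that equals $g-1$ on $S\cap F$ and $g$ on $S\setminus F$.

**Lemma 2.1** *The function $g_F$ is M♮-concave if $F$ is empty, a single point, or a clique. It is not M♮-concave if $F\in E^\circ(S)$.*

*Proof* By (B), only local inequalities with all points in $S$ matter. Expanding the squares gives
$$g(z+\chi_a+\chi_b)+g(z+\chi_c+\chi_d)=\kappa-6[a=b]-6[c=d],$$
where $\kappa$ is symmetric in the four labels and brackets denote truth values. Thus $g$ satisfies each local inequality with a repeated label with slack at least $6$, and every $g_F$ satisfies it too.

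On an octahedron, the three sums of $g$ are equal. If $F$ contains at most one of its points, two sums remain maximal. Suppose that a clique $F$ contains two of its points. They are adjacent, so we may write them as $z+\chi_a+\chi_b$ and $z+\chi_a+\chi_c$. Then $F=K^+(z+\chi_a)$ or $F=K^-(z+\chi_a+\chi_b+\chi_c)$. In either case $F$ contains exactly one point of each sum, and the sums remain equal. The local exchange theorem now gives the first assertion.

An edge of an octahedron meets exactly two of the sums. Lowering its endpoints makes the third sum the unique maximum. This gives the second assertion. □

### 2.2 Proof of Part (i)

Consider an inequality (1.1) of an axiom system, and suppose that $g_F$ violates it for some $F\in E^\circ(S)$. Then $x,y\in S$. Call an unordered pair $\{x',x+y-x'\}\subseteq S$ with $x'\in O$ an *option*. Call it *tight* if its $g$-sum equals $g(x)+g(y)$. Distinct options are disjoint. Since the inequality is violated, $\{x,y\}$ is not an option, so all options avoid $x$ and $y$.

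The values of $g$ are multiples of $3$, and passing to $g_F$ lowers a sum by at most $2$. Hence no option has $g$-sum larger than $g(x)+g(y)$. Moreover, every tight option must meet $F$, so there are at most two tight options.

If there were none, $g_\emptyset$ would violate the inequality. If there were exactly one, containing $x'$, then $g_{\{x'\}}$ would violate it. Both cases contradict Lemma 2.1. So there are exactly two tight options, and $F$ has one endpoint in each.

The tight options do not depend on $F$. Each inequality therefore excludes at most four of the functions $g_F$ with $F\in E^\circ(S)$, and all of these must be excluded. □

### 2.3 Proof of Part (ii)

Call an edge *anchored in $U$* if it is contained in $U$ and each of its two cliques contains a third point of $U$.

**Lemma 2.2** *If a constraint $f|_U\in C$ of an axiom system excludes $g_F$, where $F=\{u,v\}\in E^\circ(S)$, then $F$ is anchored in $U$.*

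*Proof* On $U$, the function $g_F$ must differ from every M♮-concave function with domain $S$. Comparison with $g_{\{u\}}$ and $g_{\{v\}}$ gives $F\subseteq U$. Comparison with $g_K$, for a clique $K\supseteq F$, gives a point of $U$ in $K\setminus F$. □

**Lemma 2.3** *At most $2k^{3/2}$ edges are anchored in a set $U$ of $k$ points.*

*Proof* Fix $u\in U$. In a $V\times V$ array, mark the cell $(i,j)$ if $i\ne j$ and $u+\chi_i-\chi_j\in U$. The two cliques of the corresponding edge consist of $u$ together with row $i$, and of $u$ together with column $j$. So an anchored cell has another marked cell in its row and another in its column.

Let $d(u)$ be the number of anchored cells. Let $P(u)$ be the number of ordered pairs of marked cells that share neither a row nor a column.

Claim 1: $d(u)(d(u)-1)\le3P(u)$.

(Proof of Claim 1) For each anchored cell $(i,j)$, fix another marked cell $(i^*,j)$ in its column. Send an ordered pair $((i,j),(i,j'))$ of distinct anchored cells to $((i^*,j),(i,j'))$. This map is injective, and its values are counted by $P(u)$. Thus at most $P(u)$ ordered pairs of distinct anchored cells share a row. By symmetry, at most $P(u)$ share a column. At most $P(u)$ share neither.

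Claim 2: $\sum_{u\in U}P(u)\le4k^2$.

(Proof of Claim 2) Cells $(i,j)$ and $(i',j')$ with $i\ne i'$ and $j\ne j'$ represent points whose difference is $\chi_i+\chi_{j'}-\chi_j-\chi_{i'}$, with $\{i,j'\}\cap\{j,i'\}=\emptyset$. A common neighbor of these points is determined by one positive and one negative label. Hence each ordered pair of points of $U$ is counted for at most four points $u$.

The claims and $d(u)\le k$ give $\sum_ud(u)^2\le13k^2$. By the Cauchy–Schwarz inequality, $\sum_ud(u)\le4k^{3/2}$. This sum counts each anchored edge twice. □

By Lemma 2.2, every edge in $E^\circ(S)$ is anchored in the set $U$ of some constraint. Lemma 2.3 then gives part (ii). □

## 3 Proof of Theorem 1.2

### 3.1 Two Rules of Inference

For finite $\beta_i$, the next lemma is the argument of [11, Sec. 3]; see also [6, Th. 10]. We need it when only one $\beta_i$ is known to be finite.

**Lemma 3.1** *Let $\alpha_{ij}=\alpha_{ji}$ and $\beta_i$, indexed by distinct $i,j\in\{1,2,3,4\}$, lie in $\mathbb R\cup\{-\infty\}$, with some $\beta_i$ finite. Suppose that*
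$$\alpha_{ij}+\beta_l\le\max\{\alpha_{il}+\beta_j,\ \alpha_{jl}+\beta_i\}$$
*for all distinct $i,j,l$. Then $\alpha_{12}+\alpha_{34}\le\max\{\alpha_{13}+\alpha_{24},\alpha_{14}+\alpha_{23}\}$.*

*Proof* We may assume that $\alpha_{12}$ and $\alpha_{34}$ are finite. Let $i'$ be the partner of $i$ in the partition $\{1,2\},\{3,4\}$. For $l$ and $i$ in different parts, draw an arc $l\to i$ if
$$\alpha_{ii'}+\beta_l\le\alpha_{i'l}+\beta_i .$$
Every vertex has an outgoing arc, and finiteness of $\beta$ passes from tail to head. So there is a directed cycle, of length two or four, on which $\beta$ is finite. Add the inequalities along it and cancel the $\beta$'s. A cycle of length two gives $\alpha_{12}+\alpha_{34}\le\alpha_{i'l}+\alpha_{il'}$. A cycle of length four gives
$$2(\alpha_{12}+\alpha_{34})\le\alpha_{13}+\alpha_{24}+\alpha_{14}+\alpha_{23}.$$
Either inequality implies the assertion. □

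Write $\chi(Q)=\sum_{t\in Q}\chi_t$. Let $Q-t+e$ be the multiset obtained by replacing one copy of $t$ with $e$.

**Lemma 3.2** *Let $e\in V$. Each of the following implies $T(z;Q)$.*

(R1) *$T(z;Q-t+e)$ holds for all $t\in Q$, and $z+\chi_t+\chi_e\in\operatorname{dom}f$ for some $t\in Q$.*

(R2) *$T(z+\chi_t-\chi_e;Q-t+e)$ holds for all $t\in Q$, and $z+\chi(Q)-\chi_t-\chi_e\in\operatorname{dom}f$ for some $t\in Q$.*

*Proof* List $Q$ as $q_1,\dots,q_4$ in any order and apply Lemma 3.1. For (R1), take
$$\alpha_{ij}=f(z+\chi_{q_i}+\chi_{q_j}),\qquad\beta_i=f(z+\chi_{q_i}+\chi_e).$$
For (R2), put $y=z+\chi(Q)$ and take
$$\alpha_{ij}=f(y-\chi_{q_i}-\chi_{q_j}),\qquad\beta_i=f(y-\chi_{q_i}-\chi_e).\qquad\square$$

Define the *weight* of $T(z;Q)$ as $2\sum_{i\in N}i\,z(i)+\sum_{t\in Q}t$. Relative to $T(z;Q)$, the weight of a premise changes by $e-t$ in (R1) and by $t-e$ in (R2). Consequently, a violated condition $T(z;Q)$ of minimum weight satisfies, for all $t\in Q$ and $e\in V$,
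$$z+\chi_t+\chi_e\notin\operatorname{dom}f\qquad\text{if }e<\min Q,\tag{3.1}$$
$$z+\chi(Q)-\chi_t-\chi_e\notin\operatorname{dom}f\qquad\text{if }e>\max Q.\tag{3.2}$$

### 3.2 Proof of Part (i)

For functions with domain $S$, which sums of a three-term condition are finite depends only on $S$. Their number is $0$, $2$ or $3$, since the indicator function of $S$ satisfies the condition. Conditions with no finite sum hold automatically.

A condition with exactly two finite sums is a homogeneous linear equation in $|S|$ unknowns. (Such equations are also used to simplify Dressians in [1].) Select a maximal linearly independent set of these equations. It implies all of them and is expressed by at most $2|S|$ local inequalities.

For a truncated box, nothing is selected in this step. Indeed, by (B) such a condition must have a repeated label, and then its two finite sums are identical.

Next, for every $p\in\mathbb Z^n$ and $b\le c$ in $V$ with $p+\chi_b,\,p+\chi_c\in S$, put
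$$a=\min\{e\in V\mid p+\chi_e\in S\},\qquad d=\max\{e\in V\mid p+\chi_b+\chi_c-\chi_e\in S\},\tag{3.3}$$
and select $T(p-\chi_d;a,b,c,d)$. Note that $a\le b\le c\le d$.

Claim 1: The conditions selected by (3.3) contain at most $3|E(S)|$ local inequalities.

(Proof of Claim 1) Triples $(p,b,c)$ with $b<c$ correspond bijectively to the edges $\{p+\chi_b,p+\chi_c\}$. Each contributes at most three inequalities, and at most one if $a=b$. A triple $(p,b,b)$ contributes none if $a=b$, and at most one otherwise. In the latter case, charge it to the edge of $(p,a,b)$. That edge is then charged at most two inequalities in total.

Claim 2: A function with domain $S$ that satisfies all selected conditions satisfies every three-term condition.

(Proof of Claim 2) A violated condition must have three finite sums, so there are finitely many. Suppose that $T(z;a,b,c,d)$ is one of minimum weight, with $a\le b\le c\le d$, and put $p=z+\chi_d$. The points
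$$p+\chi_a,\quad p+\chi_b,\quad p+\chi_c,\quad p+\chi_b+\chi_c-\chi_d$$
lie in $S$. By (3.1) with $t=d$ and (3.2) with $t=a$, the labels $a$ and $d$ are those given by (3.3). So the condition was selected, a contradiction.

The claims and the local exchange theorem prove part (i). □

### 3.3 Proof of Part (ii)

An integral polymatroid is M♮-convex and closed downward in $\mathbb Z^n_+$. The listed conditions are necessary by the local exchange theorem.

Suppose that $f$ is not M♮-concave. In any violated condition we can write $Q=\{a,b,c,d\}$ so that $\{a,b\}\cap\{c,d\}=\emptyset$ and both $z+\chi_a+\chi_b$ and $z+\chi_c+\chi_d$ lie in $\operatorname{dom}f$. The coordinatewise minimum of these points is $z$, so $z\ge\mathbf 0$. Hence there is a violated condition of minimum weight. Take such a condition, written in this way.

By downward closure, $z+\chi_t\in\operatorname{dom}f$ for all $t\in Q$. So (3.1) with $e=0$ forces $0\in Q$, say $a=0$. If $z(e)>0$ for some $e>\max Q$, then $z+\chi_c+\chi_d-\chi_e\in\operatorname{dom}f$, contrary to (3.2) with $t=b$. Thus $f$ violates one of the listed conditions. □

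### 3.4 Proof of Corollary 1.3

Let $S=\{0,\dots,M\}^n$. Call an edge $\{p+\chi_b,p+\chi_c\}$ *horizontal* if $b,c\in N$. Choose $e\in N\setminus\{b,c\}$, and put $z=p$ if $p(e)<M$ and $z=p-\chi_e$ otherwise. The octahedron of $T(z;0,b,c,e)$ lies in $S$ and contains the edge. Therefore
$$\tfrac14\tbinom n2|S|\le\tbinom n2M^2(M+1)^{n-2}\le|E^\circ(S)|\le|E(S)|\le\tbinom{n+1}2|S|.\tag{3.4}$$
Theorems 1.1 and 1.2 give the order of $\tau(S)$ and the explicit lower bound for $M=1$.

For disjoint $X,I\subseteq N$ with $|I|\in\{2,3\}$, let $T(X;I)$ be the three-term condition based at $X$ whose labels are the elements of $I$ padded with zeros. On the cube, all other conditions in Theorem 1.2 (ii) hold trivially. Hence, for $f:2^N\to\mathbb R$,
$$f\text{ is M}^\natural\text{-concave}\iff T(X;I)\text{ holds whenever }\max(X\cup I)\in I.\tag{3.5}$$
Counting by $d=\max I$, the number of local inequalities in (3.5) is
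$$\sum_{d=2}^n\Big(3\tbinom{d-1}2 2^{d-3}+(d-1)2^{d-2}\Big)=(3n^2-11n+16)2^{n-3}-2 .$$

In part (ii), $S$ is a truncated box with $\frac12r(n-r)\binom nr$ edges. An edge $\{Z+a,Z+b\}$ lies in the octahedron with base $Z-c$ and labels $a,b,c,d$, for any $c\in Z$ and $d\in N\setminus(Z+a+b)$. So $E^\circ(S)=E(S)$, and the two theorems apply. □

## 4 Proofs of Theorems 1.4 and 1.5

In this section $S=\{0,1\}^n$ and $f:2^N\to\mathbb R$. The notation $T(X;I)$ always presupposes that $X\cap I=\emptyset$ and $|I|\in\{2,3\}$. Passing the test at $W$ means satisfying all conditions $T(W;I)$.

### 4.1 Lower Bounds

We begin with Theorem 1.5. Let $\mathcal W$ be sufficient, and let $Z\subseteq N$ with $|Z|\le n-2$. Choose distinct $a,b\in N\setminus Z$ and put $F=\{Z+a,Z+b\}\in E^\circ(S)$. The function $g_F$ violates some $T(W;I)$ with $W\in\mathcal W$. By Lemma 2.1, this condition involves both members of $F$. Hence $W\subseteq Z$ and $|Z\setminus W|\le1$. Each $W$ serves at most $n+1$ sets $Z$, so
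$$|\mathcal W|\ge\frac{2^n-n-1}{n+1}.$$

For Theorem 1.4, Theorem 1.1 (ii) and (3.4) give
$$\sigma_k(n)\ge n(n-1)2^{n-4}/k^{3/2}.$$
For $k>n^2$ we need a second count.

**Lemma 4.1** *Let $s=\lceil2\gamma\rceil$. A family $U\subseteq2^N$ with $|U|\le n^\gamma$ contains at most $s^4n|U|$ horizontal edges.*

*Proof* This is clear if $n\le s^4$, since a set has at most $n^2$ horizontal neighbors. Let $n>s^4$. It suffices to show that every nonempty $U'\subseteq U$ has a member with fewer than $sn$ horizontal neighbors in $U'$, since we can then delete members one at a time.

Suppose that $U'$ has no such member. Fix $X_0\in U'$ and put
$$U_i=\{X\in U'\mid |X|=|X_0|,\ |X\setminus X_0|=i\}.$$
A neighbor $X-a+b\in U'$ of $X\in U_i$ lies in $U_{i+1}$ unless $a\notin X_0$ or $b\in X_0$. There are at most $in$ such exceptions. So, for $i<s$, each member of $U_i$ has at least $n$ neighbors in $U_{i+1}$. Each member of $U_{i+1}$ has at most $(i+1)^2\le s^2$ neighbors in $U_i$. Thus $|U_s|\ge(n/s^2)^s>n^{s/2}\ge n^\gamma$, a contradiction. □

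By Lemma 2.2, every horizontal edge lies in the set $U$ of some constraint. Hence $\sigma_k(n)\ge(n-1)2^{n-3}/(s^4k)$ for $k\le n^\gamma$. This completes the lower bound in Theorem 1.4.

### 4.2 Propagation from a Covering Code

**Lemma 4.2** *Let $a\in N\setminus W$ and $I\subseteq N\setminus(W+a)$ with $|I|\in\{2,3\}$. Suppose that $T(W;I)$ holds, and that $T(W';J)$ holds whenever $W\subseteq W'\subseteq W\cup I$ and $a\in J\subseteq I+a$. Then $T(W+a;I)$ holds.*

*Proof* Apply (R2) with $e=a$. All points involved lie in the cube, so the domain requirements of Lemma 3.2 are met. For $t\in I$, the premise is $T(W+t;I-t+a)$, which is assumed.

Consider $t=0$. If $|I|=2$, the premise is $T(W;I+a)$, which is also assumed. If $|I|=3$, it is the three-term condition based at $W$ with the four labels $I+a$. By (R1) with $e=0$, this follows from $T(W;I)$ and the conditions $T(W;I-i+a)$, $i\in I$. □

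A family $\mathcal C\subseteq2^A$ *covers* $A$ if every $Y\subseteq A$ satisfies $Y\in\mathcal C$, or $Y-a\in\mathcal C$ for some $a\in Y$. Up to complementation, this is an asymmetric covering code of radius one. We use the following theorem of Cooper, Ellis and Kahng.

**Theorem 4.3** ([2, Cor. 8]) *There is an absolute constant $c_0$ such that every set of size $h\ge1$ is covered by a family with at most $c_02^h/h$ members.*

Let $G\subseteq L\subseteq N$, and let $A_1,\dots,A_4$ be disjoint $h$-element subsets of $G$. Choose a family $\mathcal C_i$ covering $A_i$ as in Theorem 4.3, and put
$$\mathcal W(L,G)=\{W\subseteq L\mid W\cap A_i\in\mathcal C_i\text{ for some }i\}.$$
Then
$$|\mathcal W(L,G)|\le4c_0\,2^{|L|}/h.\tag{4.1}$$

**Lemma 4.4** *Consider the conditions $T(X;I)$ with $X\cup I\subseteq L$ and $I\cap G\ne\emptyset$. If those with $X\in\mathcal W(L,G)$ hold, then all of them hold.*

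*Proof* Take such a condition with $X\notin\mathcal W(L,G)$. Since $|I|\le3$, some $A_i$ is disjoint from $I$. As $X\cap A_i\notin\mathcal C_i$, there is $a\in X\cap A_i$ such that $W=X-a$ satisfies $W\cap A_i\in\mathcal C_i$. Every $W'$ between $W$ and $W\cup I$ has the same intersection with $A_i$, and so belongs to $\mathcal W(L,G)$. Since $a\in G$, all hypotheses of Lemma 4.2 hold. □

Take $G=L=N$ and $h=\lfloor n/4\rfloor$. By Lemma 4.4 and (3.5), the family $\mathcal W(N,N)$ is sufficient. By (4.1), it has $O(2^n/n)$ members. This completes the proof of Theorem 1.5. □

### 4.3 The Upper Bound in Theorem 1.4

We distinguish three cases.

(Case 1): $6\le k<79$. Use the $O(n^22^n)$ conditions in (3.5), each of arity at most six.

(Case 2): $79\le k\le n^2$. Put $h=\lfloor\sqrt{k/79}\rfloor$, so that $1\le h\le n/4$. Split $N$ into consecutive intervals $G_0,G_1,\dots,G_s$ in increasing order, with $|G_0|<4h$ and $|G_j|=4h$ for $j\ge1$. Then $1\le s\le n/(4h)$. Let $N_j=G_0\cup\dots\cup G_j$.

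For $W,D\subseteq N$, let $\Gamma(W,D)$ be the conjunction of all $T(W;I)$ with $I\subseteq D\setminus W$. It reads only values $f(W\cup J)$ with $J\subseteq D$ and $|J|\le2$. If $|D|\le12h$, its arity is therefore at most
$$1+12h+\tbinom{12h}2\le79h^2\le k.$$
Our system consists of the following constraints:

- $\Gamma(W,G_0)$ for all $W\subseteq G_0$;
- $\Gamma(W,G_j\cup G_p\cup G_q)$ for $0\le p\le q<j\le s$ and $W\in\mathcal W(N_j,G_j)$, where $G_j$ is split into four blocks of size $h$.

M♮-concave functions satisfy these constraints. Conversely, suppose that $f$ satisfies them, and let $j\ge1$. A set $I\subseteq N_j$ of size at most three that meets $G_j$ lies in some $G_j\cup G_p\cup G_q$ with $p\le q<j$. By Lemma 4.4, $T(X;I)$ therefore holds whenever $X\cup I\subseteq N_j$ and $I\cap G_j\ne\emptyset$. For $j=0$, this is imposed directly.

Every condition in (3.5) is of this kind, with $G_j$ the interval containing $\max I$. Hence $f$ is M♮-concave.

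By (4.1), the number of constraints is at most
$$2^{n-4h}+s^2\,\frac{4c_0}h\sum_{j=1}^s2^{|N_j|}=O\!\left(\frac{n^22^n}{h^3}\right)=O\!\left(\frac{n^22^n}{k^{3/2}}\right).$$

(Case 3): $n^2<k\le n^\gamma$. The test at one set has arity at most $1+n+\binom n2\le n^2$. Take a sufficient family of size $O(2^n/n)$ and merge its tests in groups of $\lfloor k/n^2\rfloor$. This gives $O(1+n2^n/k)$ constraints, which is $O(n2^n/k)$ for fixed $\gamma$.

This completes the proof of Theorem 1.4. □

## 5 Concluding Remarks

### 5.1 Dependence on the Base Point

The local axioms of [11] use the same index patterns at every base point. Among subsystems of (L1) and (L2) with that form, no instance of (L2) can be removed.

To see this, fix distinct $a,b,c\in N$ and consider $g(x)-x(a)x(c)-x(b)x(c)$ on $\{0,1\}^n$. Its second differences $\delta_W$ equal $7$ on the pairs $\{a,c\}$ and $\{b,c\}$, and $6$ on all other pairs. It violates (1.2) only for $\{i,j\}=\{a,b\}$ and $l=c$. So every axiom system for the cube drawn from (L1) and (L2) uses each of the $3\binom n3$ patterns of (L2) somewhere. The saving in (3.5) comes from imposing most patterns at few base points.

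### 5.2 Connection with Weak Saturation

For $|I|=3$, the condition $T(X;I)$ belongs to a three-dimensional face of the cube. Lemma 4.2 derives it from the conditions on the other seven facets of a four-dimensional face. This is a higher-dimensional analogue of weak saturation of edges in the hypercube, studied by Morrison, Noel and Scott [8]. Our lower bounds make no assumption on how the omitted conditions are derived.

### 5.3 Scope of the Bounds

The lower bounds concern lists of constraints fixed in advance. They do not bound the running time of algorithms that choose comparisons adaptively. The explicit bounds in Corollary 1.3 differ by a factor of about $12$, and we have not determined the leading constants.
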